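# Shattering and Entropy for Classes of Covers

Claude

*Autonomous unpublished manuscript*

**Summary.** For a class of sets, Talagrand proved the equivalence of three smallness conditions, at rates subject to a doubling condition. They bear on the probability that a random sample is shattered, on the size of its largest shattered subset, and on its entropy. Under the same doubling and measurability conditions, we extend this theorem to classes of covers by a fixed number of sets. These include partial concept classes, for which Sauer's lemma is false. The tool is a new bound for the entropy by an integral of the generating function of the shattered sets. For countable uniformly bounded classes of functions, it follows that the sup-norm entropy and the fat-shattering dimension of a random sample obey the same doubling rates, with no logarithmic factor and an arbitrarily small change of scale. We also show that the doubling condition is necessary, even for sets.

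## 1. Introduction

Let $x_1,\dots,x_n$ be independent samples from a probability space $(\Omega,\Sigma,P)$, and let $Q_n$ be their empirical measure. How well $Q_n$ approximates $P$ over a class of sets depends largely on the number $\Delta_n$ of traces of the class on the sample. This number is hard to compute. It is easier to find the size $T_n$ of the largest shattered subsample, or the probability $r_n^n$ that the whole sample is shattered. Sauer's lemma gives $\ln\Delta_n\le T_n\ln(en/T_n)$. The main theorem of Talagrand's paper [17] shows that on random samples the logarithm can be dropped. For example, the conditions $nr_n\to0$, $T_n=o_P(n^{1/2})$ and $\ln\Delta_n=o_P(n^{1/2})$ are equivalent.

When a function is observed at a finite precision, it does not define a set. It defines a pair $A\subset B$, such as $\{f\ge\beta\}\subset\{f>\alpha\}$, and any set between $A$ and $B$ represents it equally well. Classes of such pairs are the partial concept classes of [3]. The natural substitute for $\Delta_n$ is the least number of subsets of the sample needed to represent all the pairs. For functions, this leads to covering numbers in the supremum norm.

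The proof in [17] uses the fact that a class of sets has no more traces than shattered subsets [15]. For pairs this is false. The available bound is $\ln\Delta_n=O(T_n\ln^2(en/T_n))$ [3, 9, 12], and the square is needed even when $T_n=1$ [3, 14].

For functions, the study of sup-norm entropy in terms of the fat-shattering dimension $d$ goes back to [2]. At a fixed scale, Rudelson and Vershynin [16] obtain $O(d\ln^{1+\beta}(en/d))$ for any $\beta>0$, with a radius enlarged by a factor of order $1/\beta$. Aiyer et al. [1] obtain $O(d\ln^2(en))$ with an arbitrarily small enlargement. Bounds free of $n$ hold for the weaker $L^2$ distance [4, 16]. If one counts shattered sets, as Talagrand does, the arguments of [3] and [16] still lose an unbounded factor. So these results give an equivalence in the linear regime $T_n=o_P(n)$ (see also [13]), but not at a rate such as $n^{1/2}$.

We show that on random samples all the logarithms disappear. Our main result (Theorem 2) is Talagrand's equivalence for arbitrary classes of covers by $k$ sets. Classes of sets and classes of pairs are special cases with $k=2$. The main tool (Theorem 6) counts the shattered sets with a weight $w^{\operatorname{card}S}$ and uses all the values $0<w\le1$ at once. To our knowledge both results are new. The theorem for pairs cannot be obtained by choosing a set between $A$ and $B$ and applying [17] (Proposition 14).

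## 2. Notations and Results

We write $x=(x_1,x_2,\dots)$ for a point of $\Omega^{\mathbb N}$, and $P'$, $E$ for the product probability and its expectation. We set $[n]=\{1,\dots,n\}$ and fix an integer $k\ge2$. A *cover* is a $k$-tuple $U=(U_1,\dots,U_k)$ of measurable sets whose union is $\Omega$. The elements of $[k]^n$ are called *words*.

**Definition 1.** Let $\mathscr U$ be a nonempty class of covers, and let $x_1,\dots,x_n\in\Omega$. A word $g$ *fits* $U$ if $x_i\in U_{g(i)}$ for all $i\le n$. It is *avoided* by $U$ if $x_i\notin U_{g(i)}$ for all $i\le n$.

We denote by $\Delta_n(x)$ the least cardinal of a set of words that contains, for each $U\in\mathscr U$, a word fitting $U$. The class *shatters* $(x_1,\dots,x_n)$ if every word is avoided by some $U\in\mathscr U$.

Let $V_n\subset\Omega^n$ be the set of shattered $n$-tuples, and let $r_n=P^n(V_n)^{1/n}$. Let $T_n(x)$ be the largest cardinal of a set $S\subset[n]$ such that $(x_i)_{i\in S}$ is shattered, and let $\tau_n=ET_n$.

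Three cases should be kept in mind.

* A set $A$ gives the cover $(\Omega\setminus A,A)$. Then $\Delta_n$ is the number of traces, and shattering has its usual meaning.
* A pair $A\subset B$ gives the cover $(\Omega\setminus A,B)$. A fitting word amounts to a set $J$ with $\{i;\,x_i\in A\}\subset J\subset\{i;\,x_i\in B\}$.
* Let a metric space be covered by the balls of radius $\gamma$ with centers $y_1,\dots,y_k$. A measurable map into this space gives a cover, by taking inverse images. Then $\Delta_n$ is the covering number of the trace of a class of maps, for the sup-distance, at radius $\gamma$, with centers in $\{y_1,\dots,y_k\}^n$.

We say that $\mathscr U$ satisfies condition (M) if, for all $n$ and all $J_1,\dots,J_n\subset[k]$, the set
$$\{(x_1,\dots,x_n);\ \exists U\in\mathscr U,\ \forall i\le n,\ \{j;\,x_i\in U_j\}=J_i\}$$
is measurable. This makes $V_n$, $T_n$ and $\Delta_n$ measurable. It holds for countable classes, and for classes of sets it is condition (M) of [17].

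Rates are described as in [17]. Let $\phi$ be continuous and non-increasing on $[1,\infty[$, with $0<\phi\le1$, and extend it by $\phi(1)$ on $]0,1[$. Let $b(t)=t/\phi(t)$, let $a$ be the inverse function of $b$, and let $a_n=a(n)$. The doubling condition is
$$\exists c\ge1,\ \forall t>0,\qquad \phi(t)\le c\,\phi(2t).\tag{$*$}$$
It allows every rate $a_n=n^\alpha$ with $0<\alpha\le1$.

**Theorem 2.** *Let $\mathscr U$ be a class of covers satisfying (M), and assume $(*)$. The following are equivalent.*

(I) $r_n/\phi(n)\to0$.

(II) $T_n/a_n\to0$ *in probability.*

(III) $(\ln\Delta_n)/a_n\to0$ *in probability.*

(IV) $(\ln E\Delta_n^p)/a_n\to0$ *for every $p>0$.*

*When they hold, the convergence in* (II) *and* (III) *is almost sure.*

For classes of sets, the equivalence of (I), (II) and (III) is Theorem 2 of [17]. The equivalence of (I) and (II) for covers also follows from Theorem 14 of [17], although we give a short proof that needs no rearrangement. The new point is that these conditions imply (III) and (IV) for covers. Condition $(*)$ cannot be weakened: whenever it fails, some class of sets satisfies (II) but not (III) (Proposition 13).

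Behind Theorem 2 is an inequality that requires no regularity.

**Theorem 3.** *If $\mathscr U$ satisfies (M), then for every $n$,*
$$\frac{\tau_n}{k}\ \le\ E\ln\Delta_n\ \le\ 6(k-1)\sum_{m\le n}\frac{\tau_m}{m}\ln\frac{en}{m}.$$

If $\tau_m\le Km^\alpha$ for all $m$, where $0<\alpha\le1$, comparison with an integral gives
$$\sum_{m\le n}\frac{\tau_m}{m}\ln\frac{en}{m}\le 2K\alpha^{-2}n^\alpha.\tag{1}$$
For $k=2$, the upper bound of Theorem 3 is attained up to a constant factor (Proposition 12). Theorems 2 and 3 are proved in Sect. 4.

Now let $\mathscr F$ be a nonempty countable class of measurable functions from $\Omega$ to $[-1,1]$, and let $\gamma>0$. The class *$\gamma$-shatters* $(x_1,\dots,x_n)$ if there are numbers $s_1,\dots,s_n$ with the following property: for each $J\subset[n]$, some $f\in\mathscr F$ satisfies $f(x_i)\ge s_i+\gamma$ for $i\in J$ and $f(x_i)\le s_i-\gamma$ for $i\notin J$. This notion defines $V_n(\gamma)$, $r_n(\gamma)$, $T_n(\gamma)$ and $\tau_n(\gamma)$ as above. Let $N_n(\gamma)$ be the least number of closed balls of radius $\gamma$ in $l^\infty_n$ that cover $\{(f(x_i))_{i\le n};\,f\in\mathscr F\}$. In Sect. 5 we prove:

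**Theorem 4.** *Let $\mathscr F$ be as above. For $\gamma>0$ and $0<\eta<1$,*
$$E\ln N_n(\gamma+\eta)\le6\Big\lceil\log_2\frac1\eta\Big\rceil\sum_{m\le n}\frac{\tau_m(\gamma)}{m}\ln\frac{en}{m}.$$
*If $(*)$ holds, then for each $\varepsilon\ge0$ the following are equivalent.*

(I) *For all $\gamma>\varepsilon$, $r_n(\gamma)/\phi(n)\to0$.*

(II) *For all $\gamma>\varepsilon$, $T_n(\gamma)/a_n\to0$ in probability.*

(III) *For all $\gamma>\varepsilon$, $(\ln N_n(\gamma))/a_n\to0$ in probability.*

The same threshold $\varepsilon$ occurs in the three conditions, and nothing is assumed about scales below it. Section 6 contains an application to the empirical measure.

**Theorem 5.** *Assume $(*)$, and consider a countable class of pairs $A\subset B$ that satisfies the conditions of Theorem 2. Then, for each $\theta>1$,*
$$E\sup_{(A,B)}\big(P(A)-\theta Q_n(B)\big)^+ + E\sup_{(A,B)}\big(Q_n(A)-\theta P(B)\big)^+=o(a_n/n).$$

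## 3. A Counting Inequality

Let $I$ be a finite set, and let $H$ be a family of maps from $I$ to the nonempty subsets of $[k]$. A word $g\in[k]^I$ fits $h\in H$ if $g(i)\in h(i)$ for all $i$. Let $D(H)$ be the least cardinal of a set of words containing a fitting word for each $h\in H$, with $D(\emptyset)=0$.

Let $\mathcal S(H)$ be the family of sets $S\subset I$ such that, for each $\sigma\in[k]^S$, some $h\in H$ satisfies $\sigma(i)\notin h(i)$ for all $i\in S$. This family is hereditary, that is, closed under taking subsets. It contains the empty set when $H\ne\emptyset$.

For any nonempty hereditary family $\mathcal S$ of subsets of $I$, put
$$Z(\mathcal S,w)=\sum_{S\in\mathcal S}w^{\operatorname{card}S},\qquad \Phi(\mathcal S)=\int_0^1\ln Z(\mathcal S,w)\,\frac{dw}{w}.$$
The integral is finite, because $0\le\ln Z(\mathcal S,w)\le w\operatorname{card}I$. Both quantities increase with $\mathcal S$. We write $Z(H,w)$ and $\Phi(H)$ when $\mathcal S=\mathcal S(H)$.

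**Theorem 6.** *Let $H\neq\emptyset$, and let $T$ be the largest cardinal of a member of $\mathcal S(H)$. Then*
$$T/k\le\ln D(H)\le2(k-1)\,\Phi(H).$$

The upper bound is proved by removing one point at a time. We branch on a label for which few sets remain shattered, as in [3] for $k=2$ and in [9] for general $k$. Those papers use the quantity $Z(H,1)$, which drops by a constant factor in the exceptional branch. They must then pay for recording where the exceptions occur. Weighted counts of shattered sets also appear in [10], for classes of sets.

The new idea is to integrate over the weight. If removing a point lowers $\Phi$ only by a small amount $u$, then the exceptional branch lowers it by an amount of order $\ln(1/u)$. This covers the cost of recording the exception.

*Proof.* Let $S\in\mathcal S(H)$ have cardinal $T$, and let $G$ be a set of words that realizes $D(H)$. For each $\sigma\in[k]^S$, some $g\in G$ differs from $\sigma$ at every point of $S$. A given $g$ does so for $(k-1)^T$ words $\sigma$. Hence $D(H)\ge(k/(k-1))^T\ge e^{T/k}$.

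For the upper bound, let $\kappa=2(k-1)$, so that $\kappa\ge k$. We use induction on $\operatorname{card}I$. If $I$ is empty, then $D(H)=1$ and $\Phi(H)=0$.

Otherwise fix $i\in I$. Let $H'$ be the family of the restrictions to $I\setminus\{i\}$ of the members of $H$. For $j\le k$, let $H_j$ be the family of the restrictions of those $h$ for which $j\notin h(i)$. For every $j$ we have
$$D(H)\le D(H')+(k-1)D(H_j).\tag{2}$$
Indeed, the maps with $j\in h(i)$ are fitted by extending the words for $H'$ with the label $j$. The others are fitted by extending the words for $H_j$ with each of the other $k-1$ labels.

The family $\mathcal S(H')$ consists of the members of $\mathcal S(H)$ that omit $i$, so $\Phi(H')\le\Phi(H)$. If some $H_j$ is empty, (2) and the induction hypothesis give the result. Suppose then that no $H_j$ is empty.

*Step 1.* Let $\mathcal L=\bigcap_j\mathcal S(H_j)$. By the definition of shattering, $\mathcal L$ consists of the sets $S\subset I\setminus\{i\}$ for which $S\cup\{i\}\in\mathcal S(H)$. Put
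$$\rho(w)=\frac{Z(\mathcal L,w)}{Z(H',w)},\qquad u=\int_0^1\rho(w)\,dw.$$
We have $0<\rho\le1$, so $0<u\le1$. Moreover $Z(H,w)=Z(H',w)(1+w\rho(w))$. Since $\ln(1+y)\ge y/2$ on $[0,1]$, we obtain
$$\Phi(H)\ge\Phi(H')+u/2.\tag{3}$$

*Step 2.* Each $\mathcal S(H_j)$ is contained in $\mathcal S(H')$, and a set outside $\mathcal L$ belongs to at most $k-1$ of these families. Therefore
$$\frac1k\sum_{j\le k}Z(H_j,w)\le\Big(1-\frac{1-\rho(w)}k\Big)Z(H',w).$$
By concavity of the logarithm,
$$\frac1k\sum_{j\le k}\ln Z(H_j,w)\le\ln Z(H',w)-\frac{1-\rho(w)}k.$$
We integrate against $dw/w$. Observe that
$$\int_0^1\frac{1-\rho}{w}\,dw-\ln\frac1u=\int_0^u\frac{1-\rho}w\,dw-\int_u^1\frac\rho w\,dw\ \ge\ \frac1u\Big(\int_0^u(1-\rho)\,dw-\int_u^1\rho\,dw\Big)=0.$$
So there is a label $j$ such that
$$\Phi(H_j)\le\Phi(H')-\frac1k\ln\frac1u.\tag{4}$$

*Step 3.* For this $j$, the induction hypothesis and (4) give $D(H_j)\le u^{\kappa/k}e^{\kappa\Phi(H')}\le ue^{\kappa\Phi(H')}$. By (2) and (3),
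$$D(H)\le\big(1+(k-1)u\big)e^{\kappa\Phi(H')}\le e^{\kappa(\Phi(H')+u/2)}\le e^{\kappa\Phi(H)}.\qquad\blacksquare$$

## 4. Compatible Sequences

Following [17], a sequence of measurable sets $V_n\subset\Omega^n$ is called *compatible* if each $V_n$ is symmetric and projects into $V_m$ for $m<n$. The sequences $(V_n)$ and $(V_n(\gamma))$ of Sect. 2 are of this type.

Given a compatible sequence, let $\mathcal S_n(x)$ consist of the empty set and of the sets $S\subset[n]$ with $(x_i)_{i\in S}\in V_{\operatorname{card}S}$. This family is hereditary. We define $r_n$, $T_n$ and $\tau_n$ as before, with $\tau_0=0$, and we put
$$\Phi_n(x)=\Phi(\mathcal S_n(x)),\qquad\Lambda(t)=\ln\Big(1+\sum_{m\ge1}P^m(V_m)\frac{t^m}{m!}\Big).$$
Note that $0\le\Lambda(t)\le t$. Since $Z(\mathcal S_n,w)\ge(1+w)^{T_n}$, we also have $\Phi_n\ge T_n/2$.

**Lemma 7.** *For $Y=T_n$ or $Y=\Phi_n$, and for all real $\lambda$, we have $\ln Ee^{\lambda Y}\le(e^\lambda-1)EY$.*

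*Proof.* Boucheron, Lugosi and Massart [6] prove this inequality for any nonnegative function $Y$ of $n$ independent variables with the following property. There are functions $Y^i$, not depending on the $i$-th variable, such that $0\le Y-Y^i\le1$ and $\sum_i(Y-Y^i)\le Y$.

We define $Y^i$ by replacing $\mathcal S=\mathcal S_n(x)$ with $\mathcal S^i=\{S\in\mathcal S;\,i\notin S\}$. For $T_n$, which is treated in [6], the difference $Y-Y^i$ is $0$ or $1$. It vanishes unless $i$ lies in a fixed member of $\mathcal S$ of largest cardinal.

For $\Phi_n$, the inequalities $Z(\mathcal S^i,w)\le Z(\mathcal S,w)\le(1+w)Z(\mathcal S^i,w)$ give $0\le Y-Y^i\le1$. Let $\mu$ be the probability on $\{0,1\}$ with $\mu(\{1\})=w/(1+w)$. Viewed as a subset of $\{0,1\}^n$, the family $\mathcal S$ has projection $\mathcal S^i$ along the $i$-th axis. The Loomis–Whitney inequality for product measures [8] gives
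$$\mu^n(\mathcal S)^{n-1}\le\prod_i\mu^{n-1}(\mathcal S^i).$$
Multiplication by $(1+w)^{n(n-1)}$ turns this into $Z(\mathcal S,w)^{n-1}\le\prod_iZ(\mathcal S^i,w)$. Taking logarithms and integrating against $dw/w$ yields $\sum_i(Y-Y^i)\le Y$. ∎

**Proposition 8.** *For every compatible sequence,*
$$E\Phi_n\le\int_0^n\Lambda(t)\,\frac{dt}t,\qquad\Lambda(t)\le3\int_0^t\frac{\tau_{\lceil s\rceil}}{\lceil s\rceil}\,ds.\tag{5}$$
*Consequently,*
$$E\Phi_n\le3\sum_{m\le n}\frac{\tau_m}m\ln\frac{en}m.\tag{6}$$

*Proof.* We have $EZ(\mathcal S_n,w)=1+\sum_{m\ge1}\binom nmP^m(V_m)w^m\le e^{\Lambda(nw)}$. Jensen's inequality gives the first part of (5).

For the second part, fix $x$ and $w>0$. Let $R$ be a random subset of $[n]$ that contains each point independently with probability $w/(1+w)$. Let $T(R)$ be the largest cardinal of a member of $\mathcal S_n(x)$ contained in $R$. The function $T(R)$ is increasing, and the event $\{R\in\mathcal S_n(x)\}$ is decreasing. By Harris's inequality [11] they are negatively correlated. Since $T(R)=\operatorname{card}R$ on this event,
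$$w\frac{\partial}{\partial w}\ln Z(\mathcal S_n(x),w)=E_R\big(\operatorname{card}R\mid R\in\mathcal S_n(x)\big)\le E_RT(R).\tag{7}$$
The expectation in $x$ of the right side is $E_R\tau_{\operatorname{card}R}$.

The sequence $(\tau_l)$ is non-decreasing. For $m\le l$, a random $m$-subset of $[l]$ contains on average a fraction $m/l$ of a largest member of $\mathcal S_l$. So $\tau_l/l$ is non-increasing. It follows that $\tau_l\le l\tau_1$ and $\tau_l\le\tau_m(1+l/m)$ for all $l\ge0$ and $m\ge1$.

Put $s=nw$ and $m=\lceil s\rceil$, and note that $E_R\operatorname{card}R\le s$. We use the first of these two bounds if $m=1$. We use the second if $m\ge2$, in which case $m\le2s$. In both cases $E_R\tau_{\operatorname{card}R}\le3s\tau_m/m$. Integrating (7) over $0<w\le t/n$, we get
$$E\ln Z(\mathcal S_n,t/n)\le3\int_0^t\frac{\tau_{\lceil s\rceil}}{\lceil s\rceil}\,ds.$$

By the strong law for $U$-statistics, the number of members of $\mathcal S_n$ of cardinal $m$, divided by $n^m$, tends almost surely to $P^m(V_m)/m!$. Hence $\liminf_n\ln Z(\mathcal S_n,t/n)\ge\Lambda(t)$ almost surely. These variables are nonnegative, so Fatou's lemma finishes the proof of (5).

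Finally, (5) and Fubini's theorem give
$$E\Phi_n\le3\sum_{m\le n}\frac{\tau_m}m\int_{m-1}^m\ln\frac ns\,ds.$$
This implies (6), because $\int_{m-1}^m\ln(m/s)\,ds\le\int_0^1\ln(1/y)\,dy=1$. ∎

We next record some properties of the function $a$. The ratio $a(t)/t=\phi(a(t))$ is non-increasing, so $a(Lt)\le La(t)$ for $L\ge1$. Under $(*)$ we have $b(2t)\le2cb(t)$, and hence $a(t/2c)\le a(t)/2$. With $\delta=1/\log_2(2c)$, iteration gives
$$a(wt)\le2w^\delta a(t)\qquad(0<w\le1,\ t>0).\tag{8}$$
In particular $a(t)\ge a(1)t^\delta/2$ for $t\ge1$. Also $\int_0^ta(s)\,ds/s\le2a(t)/\delta$. Therefore, for measurable $f$ and as $t\to\infty$,
$$0\le f(t)\le t\ \text{ and }\ f(t)=o(a(t))\quad\Longrightarrow\quad\int_0^tf(s)\,\frac{ds}s=o(a(t)).\tag{9}$$

**Proposition 9.** *Assume $(*)$. For a compatible sequence, conditions* (I) *and* (II) *of Theorem 2 are each equivalent to $E\Phi_n=o(a_n)$.*

*Proof.* We show that all three conditions are equivalent to
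$$\Lambda(t)=o(a(t)).\tag{10}$$

*Step 1.* Assume (II), and let $\eta>0$. For large $n$ we have $P'(T_n\le\eta a_n)\ge1/2$. Lemma 7 with $\lambda=-1$ then gives
$$\tfrac12e^{-\eta a_n}\le Ee^{-T_n}\le e^{-\tau_n/2}.$$
Thus $\tau_n=o(a_n)$. We apply (9) to $f(s)=s\tau_{\lceil s\rceil}/\lceil s\rceil$, and (5) yields (10).

Next, (10) implies $E\Phi_n=o(a_n)$, by (5) and by (9) for $f=\Lambda$. This in turn implies (II), since $T_n\le2\Phi_n$.

*Step 2.* Assume (10). Fix $L\ge1$ and take $t=Lb(m)$. Then $a(t)\le Lm$, so $\Lambda(t)=o(m)$ as $m\to\infty$. Since $P^m(V_m)\le m!\,t^{-m}e^{\Lambda(t)}$, we have
$$r_m\le\frac mte^{\Lambda(t)/m}=(1+o(1))\frac{\phi(m)}L.$$
As $L$ is arbitrary, (I) holds.

*Step 3.* Assume (I). Let $0<\eta<1$, and choose $m_0$ such that $r_m\le\eta\phi(m)/e$ for $m>m_0$. Let $t\ge1$ and $q=a(\eta t)$. For $m>m_0$, the bound $m!\ge(m/e)^m$ gives
$$P^m(V_m)\frac{t^m}{m!}\le\Big(\frac{\eta t}{b(m)}\Big)^m.$$
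If $m\ge2q$, then $b(m)\ge2b(q)=2\eta t$, and the right side is at most $2^{-m}$. If $q\le m<2q$, it is at most $1$. If $m<q$, then (8) gives $m\le2(b(m)/\eta t)^\delta q$, so it is at most $(2q/m)^{m/\delta}\le e^{q/\delta}$. Summing,
$$e^{\Lambda(t)}\le(m_0+1)t^{m_0}+1+2qe^{q/\delta}.$$
Now $q\le t$, $q\le2\eta^\delta a(t)$, and $\ln t=o(a(t))$. Hence $\limsup\Lambda(t)/a(t)\le2\eta^\delta/\delta$, and (10) follows. ∎

*Proof of Theorems 2 and 3.* Given $x$, associate to $U\in\mathscr U$ the map $h(i)=\{j;\,x_i\in U_j\}$ on $[n]$. For the family $H$ of these maps we have $D(H)=\Delta_n(x)$ and $\mathcal S(H)=\mathcal S_n(x)$. By Theorem 6,
$$T_n/k\le\ln\Delta_n\le2(k-1)\Phi_n.\tag{11}$$
Together with (6), this proves Theorem 3.

By Proposition 9, (I) and (II) are equivalent and imply $E\Phi_n=o(a_n)$. By (11) and Lemma 7,
$$\ln E\Delta_n^p\le\big(e^{2(k-1)p}-1\big)E\Phi_n,$$
so they imply (IV). If (IV) holds, Markov's inequality gives $P'(\ln\Delta_n\ge\eta a_n)\le e^{-\eta a_n/2}$ for each $\eta>0$ and all large $n$. These probabilities are summable, since $a_n\ge a_1n^\delta/2$. So (III) holds, with almost sure convergence. Finally (11) shows that (III) implies (II), for either mode of convergence. ∎

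## 5. Classes of Functions

We first check measurability. A tuple is $\gamma$-shattered if and only if there are functions $f_J\in\mathscr F$, $J\subset[n]$, such that $f_J(x_i)-f_{J'}(x_i)\ge2\gamma$ whenever $i\in J\setminus J'$. So $V_n(\gamma)$ is a countable union of measurable sets. By compactness, $N_n(\gamma)\le l$ if and only if the trace of each finite subclass can be covered by $l$ balls of radius $\gamma$. So $N_n(\gamma)$ is measurable.

Let $\Phi_n(\gamma)$ be the variable $\Phi_n$ of the compatible sequence $(V_n(\gamma))$. We refine a covering by balls through repeated use of partial classes, a device also employed in [1, 4].

**Lemma 10.** *For $\gamma,\zeta>0$ and every $x$,*
$$\ln N_n(\gamma+\zeta/2)\le\ln N_n(\gamma+\zeta)+2\Phi_n(\gamma).$$

*Proof.* Consider a ball of center $(s_i)$ and radius $\gamma+\zeta$ that meets the trace of $\mathscr F$. To each $f$ whose trace lies in this ball, associate the map $h$ defined by
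$$1\in h(i)\iff f(x_i)<s_i+\gamma,\qquad2\in h(i)\iff f(x_i)>s_i-\gamma.$$
Each $h(i)$ is nonempty. Every set shattered by the family of these maps is $\gamma$-shattered by $\mathscr F$. By Theorem 6 with $k=2$, the family is fitted by at most $e^{2\Phi_n(\gamma)}$ words.

If the word $g$ fits the map associated to $f$, then $f(x_i)$ lies in $[s_i-\gamma-\zeta,\,s_i+\gamma]$ when $g(i)=1$, and in $[s_i-\gamma,\,s_i+\gamma+\zeta]$ when $g(i)=2$. The product of these intervals is a ball of radius $\gamma+\zeta/2$. ∎

*Proof of Theorem 4.* Let $L=\lceil\log_2(1/\eta)\rceil$. Then $N_n(\gamma+2^L\eta)=1$, and $L$ applications of Lemma 10 give
$$\ln N_n(\gamma+\eta)\le2L\,\Phi_n(\gamma).\tag{12}$$
The stated inequality now follows from (6).

For each $\gamma$, Proposition 9 shows that $r_n(\gamma)=o(\phi(n))$, $T_n(\gamma)=o_P(a_n)$ and $E\Phi_n(\gamma)=o(a_n)$ are equivalent. So (I) and (II) are equivalent, and by (12) they imply (III).

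Conversely, functions that realize different patterns on a $\gamma$-shattered set are at distance at least $2\gamma$ on the sample. Hence
$$N_n(\gamma')\ge2^{T_n(\gamma)}\qquad(0<\gamma'<\gamma),\tag{13}$$
and (III) implies (II). ∎

When the dimension is controlled at all scales, the logarithm of the scale can also be removed.

**Corollary 11.** *Let $\mathscr F$ be as in Theorem 4, $0<\alpha\le1$ and $\beta>0$. The quantities*
$$\sup_{n,\gamma}\,n^{-\alpha}\gamma^\beta\,ET_n(\gamma)\qquad\text{and}\qquad\sup_{n,\gamma}\,n^{-\alpha}\gamma^\beta\,E\ln N_n(\gamma)$$
*are equivalent up to factors that depend only on $\alpha$ and $\beta$.*

*Proof.* One inequality follows from (13) with $\gamma'=\gamma/2$. For the other, suppose that the first quantity is $K<\infty$. By (1) and (6), $E\Phi_n(\gamma)\le6K\alpha^{-2}n^\alpha\gamma^{-\beta}$.

Two applications of Lemma 10, starting from $\zeta=3\gamma$, give $\ln N_n(2\gamma)\le\ln N_n(4\gamma)+4\Phi_n(\gamma)$. Iterating, we get $\ln N_n(2\gamma)\le4\sum_{j\ge0}\Phi_n(2^j\gamma)$. It remains to take expectations and sum a geometric series. ∎

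## 6. Deviations of the Empirical Measure

We now prove Theorem 5. The argument is the symmetrisation of Vapnik and Chervonenkis [18], in the form used for margins in [5]. What is new is the entropy estimate that we insert in it.

By Jensen's inequality, each of the two expectations in the theorem is at most
$$\frac1nE\sup_{(A,B)}\Big(\sum_{i\le n}\big(1_A(x_{n+i})-\theta1_B(x_i)\big)\Big)^+.\tag{14}$$
This quantity does not change if we exchange $x_i$ and $x_{n+i}$ with probability $1/2$, independently for each $i$.

Fix $x$. Choose $\Delta_{2n}(x)$ subsets $J$ of $[2n]$ such that, for each pair $(A,B)$, one of them lies between the traces of $A$ and $B$. Add the empty set to this list. After the exchanges, the supremum in (14) is at most $\max_J\sum_{i\le n}\xi_i(J)$. Here $\xi_i(J)$ equals $1_J(n+i)-\theta1_J(i)$ or $1_J(i)-\theta1_J(n+i)$, with equal probabilities.

For fixed $J$ these variables are independent. Each is either a nonpositive constant or uniform on $\{1,-\theta\}$. For $\lambda=4(\theta-1)/(\theta+1)^2$ we have
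$$\tfrac12\big(e^\lambda+e^{-\theta\lambda}\big)=e^{-(\theta-1)\lambda/2}\cosh\frac{(\theta+1)\lambda}2\le1,$$
since $\cosh y\le e^{y^2/2}$. So the conditional expectation of $\exp(\lambda\max_J\sum_i\xi_i(J))$ is at most $1+\Delta_{2n}(x)$.

It follows that (14) is at most $E\ln(1+\Delta_{2n})/(\lambda n)$. This is $o(a_n/n)$, by condition (IV) of Theorem 2 and the inequality $a_{2n}\le2a_n$. ∎

## 7. Three Examples

The first example shows that the logarithm in Theorem 3 is needed. It is a direct consequence of known constructions.

**Proposition 12.** *There is $c_0>0$ such that, for infinitely many $n$, some finite class of pairs satisfies $\tau_m\le1$ for all $m$ and $E\ln\Delta_n\ge c_0\ln^2n$.*

For such a class, the upper bound in Theorem 3 is at most $6\ln^2(en)$.

*Proof.* Pabbaraju's construction [14], together with the reduction in [3], gives the following (see [4], Sect. 2.2.1). For infinitely many $N$, there is a class of pairs on $N$ points that shatters no two points, and that needs at least $\exp(c_1\ln^2N)$ fitting words. Here $c_1>0$ is universal.

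Give the $N$ points equal mass and take $n=N^2$. The sample contains all the points with probability at least $1-Ne^{-N}$. ∎

The second example shows that $(*)$ is exactly the right hypothesis, already in the setting of [17].

**Proposition 13.** *If $\phi$ fails $(*)$, some countable class of subsets of $[0,1]$, with Lebesgue measure, satisfies condition* (II) *of Theorem 2 and fails condition* (III).

*Proof.* The ratio $\phi(t)/\phi(2t)$ is unbounded, but it is bounded on bounded sets. So for $j\ge1$ we can choose $t_j\ge4^j$ with $R_j=b(2t_j)/b(t_j)\ge\exp(4^j)$. Put
$$m_j=b(t_j),\qquad d_j=\lfloor2^{-j}t_j\rfloor,\qquad l_j=\lfloor R_j^{1/2}\rfloor.$$
For each $j$ take $d_j$ intervals of length $1/m_j$, called the blocks of level $j$. Since $m_j\ge t_j$, all the blocks can be taken disjoint. Cut each block of level $j$ into $l_j$ equal cells. The class consists of the sets obtained by choosing a level $j$, and then one cell in each block of that level.

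A shattered set lies in the union of the blocks and has at most one point in each block. Hence
$$\tau_n\le\sum_j2^{-j}t_j\min(1,n/m_j).$$
Since $a(t)$ increases, $a(t)/t$ does not increase, and $a(m_j)=t_j$, we have $t_j\min(1,n/m_j)\le a_n$. As $a_n\to\infty$, dominated convergence gives $\tau_n=o(a_n)$. So (II) holds.

Now take $n=\lceil b(2t_j)\rceil$, so that $a_n\le4t_j$. A given block of level $j$ has a cell missed by the sample with probability at most $R_j^{1/2}\exp(-R_j^{1/2})$. So, with probability tending to one, the sample meets all the cells in at least half of the blocks of level $j$. In that case
$$\ln\Delta_n\ge\tfrac12d_j\ln l_j\ge\tfrac12\cdot2^{-j-1}t_j\cdot4^{j-1}\ge2^{j-6}a_n.$$
Thus (III) fails. ∎

Finally, we show that a small class of pairs need not come from a small class of sets. Related obstructions are known in the distribution-free setting [3, 7, 19]. Here the probability is fixed.

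**Proposition 14.** *There is a countable class of pairs with the following two properties.*

(a) *It satisfies the conditions of Theorem 2 for every $\phi$ that satisfies $(*)$.*

(b) *If a countable class $\mathscr C$ of measurable sets contains, for each pair $(A,B)$, a set $C$ with $A\subset C\subset B$, then $\mathscr C$ is not a Glivenko–Cantelli class.*

*Proof.* Let $\Omega=\prod_{l\ge2}[4^l]^l$, with the product of the uniform probabilities. Call an $l\times l$ matrix $M$ with entries in $[4^l]$ *admissible* if none of its rows equals one of its columns. For each admissible $M$, take the pair
$$A_M=\{\omega;\ \omega_l\text{ is a row of }M\},\qquad B_M=\{\omega;\ \omega_l\text{ is not a column of }M\}.$$

(a) Suppose that the sample meets both $A_M$ and $\Omega\setminus B_M$. Then the $l$-th coordinates of two sample points with distinct indices have an entry in common. For a given $l$, this has probability at most $n^2l^24^{-l}$.

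Let $L=\lceil2\log_2n\rceil$. With probability tending to one, this happens for no $l>L$. Then every pair of order $l>L$ is fitted by a constant word, and $\Delta_n\le2+\sum_{l\le L}4^{l^3}$. So $\ln\Delta_n=O(\ln^3n)$ with probability tending to one. Since $a_n\ge a_1n^\delta/2$, condition (III) holds.

(b) Let $M$ be uniformly distributed over all the $l\times l$ matrices with entries in $[4^l]$. It is admissible with probability at least $1-l^24^{-l}$.

Let $y_1,\dots,y_l$ be points of $\Omega$ whose $l$-th coordinates are the rows of $M$, the other coordinates being independent and uniform. Define $z_1,\dots,z_l$ in the same way from the columns. Each of these two samples has law $P^l$.

When $M$ is admissible, some $C\in\mathscr C$ contains every $y_i$ and no $z_i$. The deviations from $P(C)$ of the two empirical measures of $C$ then add up to $1$. Therefore
$$E\sup_{C\in\mathscr C}|Q_l(C)-P(C)|\ge\tfrac12\big(1-l^24^{-l}\big),$$
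which does not tend to zero. ∎
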